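\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\lp}{\nu_n^{-1}\log\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\fin}{\hfill$\blacksquare$}

\begin{document}

\begin{center}
{\Large\sc Pointwise and uniform large deviations for\\[1mm]
multivariate kernel regression with general kernels}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the large deviations of the Nadaraya-Watson estimator and of its semi-recursive version, for covariates and responses of any dimension. Mokkadem, Pelletier and Thiam obtained pointwise lower and upper bounds with two different rate functions, assuming all exponential moments and a condition on a Legendre transform. We show that this condition always holds, and we determine when the two functions agree. When they differ, the principle can fail for the Nadaraya-Watson estimator, but it still holds for the semi-recursive one. For kernels taking negative values, we prove the full principle with no moment beyond the first. For nonnegative kernels, we find the optimal upper bound under a moment of order $p$. We then obtain the large deviations of the whole graph of each estimator over a compact set, including the critical bandwidths $nh_n^d\asymp\log n$, at which the rate is lowered by an explicit entropy term.
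\end{abstract}

\noindent{\bf AMS Subj. Classification:} 62G08, 60F10\\
{\bf Key words and phrases:} Nadaraya-Watson estimator; Semi-recursive estimator; Higher order kernel; Uniform large deviations

\section{Introduction}

Consider independent copies $(X_i,Y_i)$, $i\ge1$, of a random vector $(X,Y)$ of $\R^d\times\R^q$. We assume that $X$ has a density $g$, and we fix a version of the measures $\mu_t(dy)=g(t)\PP[Y\in dy\mid X=t]$. The regression function is $r=m/g$, where $m(t)=\int y\,\mu_t(dy)$. Our aim is to find the exponential rate of the deviations of kernel estimators of $r$, at one point and over a set of points.

Recall that $(Z_n)$ satisfies a large deviations principle (LDP) with speed $(\nu_n)$ and rate function $J$ if $J$ is nonnegative and lower semicontinuous, and if
\[
\liminf_{n\to\infty}\lp[Z_n\in U]\ge-\inf_UJ,\qquad
\limsup_{n\to\infty}\lp[Z_n\in V]\le-\inf_VJ
\]
for all open sets $U$ and closed sets $V$.

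Given a kernel $K$ and bandwidths such that $h_n\to0$ and $\nu_n:=nh_n^d\to\infty$, set
\[
\big(m_n(x),g_n(x)\big)=\frac1{nh_n^d}\sum_{i=1}^nK\Big(\frac{x-X_i}{h_n}\Big)(Y_i,1).
\]
The Nadaraya-Watson estimator is $r_n(x)=m_n(x)/g_n(x)$, with $r_n(x)=0$ when $g_n(x)=0$. Its large deviations were studied for $d=q=1$ and positive kernels by Louani \cite{Lou} and Joutard \cite{Jou}. The multivariate result is Theorem 1 of Mokkadem, Pelletier and Thiam \cite{MPT}. They assume that $(X,Y)$ has a density and that
\begin{description}
\item (E) for every $u\in\R^q$, the function $t\mapsto M_t(u)=\int e^{\ip uy}\mu_t(dy)$ is bounded and continuous at $x$.
\end{description}
The pair $(m_n(x),g_n(x))$ then satisfies an LDP with some rate function $I_x$. Under the further condition
\begin{description}
\item (C) $\inf_sI_x(s,0)=I_x(0,0)$,
\end{description}
which they check in three examples, they prove for $r_n(x)$ the lower bound with $J_x^*(s)=\inf_{t\ne0}I_x(ts,t)$ and the upper bound with $\inf_{t\in\R}I_x(ts,t)$.

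Later work has mostly treated other covariates or other estimators. Cherfi \cite{Che} and Louani and Ould Maouloud \cite{LO} give pointwise and uniform results for a real response and a functional covariate. The uniform theorem of \cite{LO} requires all exponential moments, a positive Lipschitz kernel, and an entropy that is negligible with respect to the speed. Slaoui \cite{Sla} treats an averaged stochastic approximation estimator. For sums with deterministic weights, one exponential moment is enough (Najim \cite{Naj}, Vysotsky \cite{Vys}). For ordinary sample means, Slaby \cite{Slb} studied the upper bound on Borel sets, and Dinwoodie \cite{Din} showed that without an exponential moment it can fail on a closed subset of $\R^3$; the planar case is the subject of \cite{Mog}. Critical bandwidths have been studied through almost sure laws of Erd\H{o}s-R\'enyi type \cite{DM,MV}.

We improve the theorem of \cite{MPT} in three ways.

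First, we resolve the gap between its two bounds. Condition (C) always holds. The two functions differ exactly when $K$ is nonnegative, $\{K>0\}$ has finite measure, and $\mu_x$ is carried by a half-space. In that case there may be no LDP at all.

Second, we replace (E) by a comparison between the tails of $\mu_t$ and $\mu_x$, which requires no exponential moment. If $K$ takes negative values, as all kernels of order greater than two do, the full LDP then holds in every dimension with a first moment only. If $K\ge0$ and the moment of order $p$ is bounded, the upper bound holds up to the factor $2p/(2p+(q-2)^+)$, and this factor is optimal.

Third, we pass from one point to a compact set $A$. The probability that the graph of $r_n$ over $A$ meets a set $B$ has exponential rate
\[
\Big(\inf_{(x,s)\in B}J_x(s)-b\Big)^+,
\]
in the sense of Theorem \ref{unif}. Here $J_x$ is the pointwise rate function and, if $A$ is a cube, $b=\lim\log(h_n^{-d})/(nh_n^d)$. This gives the exact rate for the maximal error, and the value of $b$ beyond which this error tends to infinity.

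The semi-recursive estimator $\tilde r_n$ is defined like $r_n$, from the pair
\[
\big(\tilde m_n(x),\tilde g_n(x)\big)=\frac1n\sum_{i=1}^n\frac1{h_i^d}K\Big(\frac{x-X_i}{h_i}\Big)(Y_i,1).
\]
We obtain the same bounds for it, with regularly varying bandwidths where \cite{MPT} requires $h_n=cn^{-a}$. In contrast with $r_n$, it satisfies an LDP in the exceptional case too.

The proof in \cite{MPT} rests on the G\"artner-Ellis theorem, which is not available here: the limiting log-Laplace transform need not be steep, nor finite near the origin. Our lower bounds combine a change of measure with the truncated second moment method. Our upper bounds come from covering the deviation event by few half-spaces, for which we use Dudley's approximation of convex sets \cite{Dud}. Section 2 contains the statements and Section 3 the proofs.

\section{Assumptions and Main Results}

We write $\lambda$ for the Lebesgue measure and $B(x,\delta)$ for an open Euclidean ball. We use the following terms.
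\begin{itemize}
\item $K$ is \emph{signed} if $\lambda(K<0)>0$, and \emph{nonnegative} otherwise.
\item \emph{Cram\'er's condition} holds at $x$ if $M_x$ is finite in a neighbourhood of $0$.
\item $N(A,\epsilon)$ is the least number of balls of radius $\epsilon$ that cover $A$.
\end{itemize}

\subsection{Large deviations for the Nadaraya-Watson estimator}

The pointwise results use the following assumptions.
\begin{description}
\item (H1) $K$ is a bounded integrable Borel function that tends to $0$ at infinity, and $\int K=1$.
\item (H2) $g(x)>0$, and $\mu_x$ gives mass zero to every affine hyperplane. For every continuous $\phi$ with $|\phi(y)|\le1+\|y\|$, the function $t\mapsto\int\phi\,d\mu_t$ is bounded on $\R^d$ and continuous at $x$.
\item (H3) For $L>g(x)$, let $Q_L=\{u:\|u\|\le L,\ M_x(u)\le L\}$. For every such $L$, the function $t\mapsto\sup_{u\in Q_L}M_t(\theta u)$ is bounded near $x$ for each $\theta\in(0,1)$, and bounded on $\R^d$ for some $\theta>0$.
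\end{description}
For $p\ge1$, we shall also refer to the condition
\begin{description}
\item (M$_p$) $\sup_t\int\|y\|^p\mu_t(dy)<\infty$.
\end{description}

\paragraph{Comments}
\begin{itemize}
\item (H2) contains (M$_1$).
\item The assumptions of \cite{MPT} imply ours as soon as $g(x)>0$, which is needed for $r(x)$ to be defined. Indeed, (E) bounds $\int e^{L\|y\|}\mu_t(dy)$ uniformly in $t$ for every $L$. It also gives $\mu_t\to\mu_x$ weakly, by the continuity theorem for Laplace transforms.
\item Consider the model
\begin{equation}\label{model}
Y=r(X)+\sigma(X)\varepsilon,
\end{equation}
where $\varepsilon$ is centred, independent of $X$, and charges no hyperplane. Let $g$, $r$ and the scalar function $\sigma\ge0$ be bounded and continuous at $x$, with $g(x)\sigma(x)>0$. Then (H2) and (H3) hold whatever the tails of $\varepsilon$, because $\E e^{\theta\sigma(t)\ip u\varepsilon}\le1+\E e^{\sigma(x)\ip u\varepsilon}$ when $\theta\sigma(t)\le\sigma(x)$.
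\end{itemize}

We now define the rate function. For $(u,v)\in\R^q\times\R$, set
\[
\Psi_x(u,v)=\iint\big(e^{(\ip uy+v)K(z)}-1\big)\,dz\,\mu_x(dy)\in(-\infty,\infty].
\]
Let $I_x$ be the Legendre transform of $\Psi_x$, let $J_x^*(s)=\inf_{t\neq0}I_x(ts,t)$, and put
\[
J_x(s)=\sup_{u\in\R^q}\big\{-\Psi_x(u,-\ip us)\big\},\qquad
\kappa_x=\sup_{v\in\R}\big\{-\Psi_x(0,v)\big\}\in(0,\infty].
\]
Set $\Omega_x=\R^q$ if $K$ is signed. Otherwise, let $\Omega_x$ be the interior of the convex hull of the support of $\mu_x$; in this case $\kappa_x=g(x)\lambda(K>0)$.

\begin{prop}\label{rate}
Assume (H1) and (H2).
\begin{description}
\item (i) $\inf_sI_x(s,0)=I_x(0,0)=\kappa_x$. In particular, (C) holds.
\item (ii) $J_x$ is continuous from $\R^q$ to $[0,\kappa_x]$ and vanishes at $r(x)$. It is finite on $\Omega_x$ and equals $\kappa_x$ outside $\Omega_x$. If $K$ is signed, then $\kappa_x<\infty$.
\item (iii) $J_x(s)=\inf_{t\in\R}I_x(ts,t)$. Moreover, $J_x^*=J_x$ on $\Omega_x$ and $J_x^*=\infty$ outside $\Omega_x$.
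\item (iv) Under Cram\'er's condition at $x$, the set $\{J_x\le\alpha\}$ is compact for every $\alpha<\kappa_x$.
\end{description}
\end{prop}

We call $x$ \emph{regular} if $\Omega_x=\R^q$ or $\kappa_x=\infty$. By the proposition, this means exactly that $J_x^*=J_x$.

\begin{theo}\label{point}{\bf(Pointwise large deviations)}
Assume (H1)--(H3).
\begin{description}
\item (i) For every open set $U$ that meets $\Omega_x$,
\[
\liminf_{n\to\infty}\lp[r_n(x)\in U]\ge-\inf_UJ_x.
\]
\item (ii) Let $V$ be a Borel set. If $K$ is signed, or if Cram\'er's condition holds at $x$, or if $V$ is bounded, then
\[
\limsup_{n\to\infty}\lp[r_n(x)\in V]\le-\inf_VJ_x.
\]
\item (iii) Under (M$_p$), every Borel set $V$ satisfies
\[
\limsup_{n\to\infty}\lp[r_n(x)\in V]\le-\gamma\inf_VJ_x,\qquad\gamma=\frac{2p}{2p+(q-2)^+}.
\]
\end{description}
\end{theo}

By Proposition \ref{rate}, this contains Theorem 1 of \cite{MPT}. The upper bound holds for all Borel sets, with factor one, under the condition
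\begin{description}
\item (T) $K$ is signed, or Cram\'er's condition holds at $x$, or $q\le2$, or (M$_p$) holds for all $p$.
\end{description}

\begin{cor}\label{full}
Assume (H1)--(H3) and (T).
\begin{description}
\item (i) If $x$ is regular, then $(r_n(x))$ satisfies the LDP with speed $(\nu_n)$ and rate function $J_x$, and $\lp[r_n(x)\in U]\to-\inf_UJ_x$ for every open set $U$. For a signed kernel this holds under (H1)--(H3) alone.
\item (ii) Let $x$ be nonregular. Suppose that $Y\in\overline{\Omega}_x$ almost surely, or that $K$ has compact support and the model \eqref{model} holds with a bounded $\varepsilon$. Then the LDP holds, with rate function equal to $J_x$ on $\overline\Omega_x\cup\{0\}$ and to $\infty$ elsewhere.
\end{description}
\end{cor}

The uniform results need two more assumptions.
\begin{description}
\item (H4) $K$ is continuous almost everywhere, all its values lie between its essential infimum and supremum, and $z\mapsto\sup_{B(z,1)}|K|$ is integrable.
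\item (H5) $A\subset\R^d$ is compact and nonempty, and (H2) and (H3) hold at each point of $A$. There is $b\in[0,\infty)$ such that $\nu_n^{-1}\log N(A\cap O,h_n)\to b$ for every open set $O$ that meets $A$.
\end{description}
Assumption (H4) allows step kernels. In (H5), $b=0$ if $A$ is finite or if $\log(1/h_n)=o(\nu_n)$. If $A$ is the closure of its interior and $nh_n^d\sim c\log n$, then $b=1/c$.

Let $\Gamma_n=\{(x,r_n(x)):x\in A\}$. We take the probability space complete, so that the events below, which are projections of Borel sets, are measurable.

\begin{theo}\label{unif}{\bf(Large deviations of the graph)}
Assume (H1), (H4) and (H5).
\begin{description}
\item (i) For every relatively open subset $U$ of $A\times\R^q$,
\[
\liminf_{n\to\infty}\lp[\Gamma_n\cap U\ne\emptyset]\ge-\Big(\inf_{(x,s)\in U}J_x^*(s)-b\Big)^+.
\]
If the infimum is smaller than $b$, then $\PP[\Gamma_n\cap U\neq\emptyset]\to1$.
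\item (ii) Let $V\subset A\times\R^q$ be closed. If $V$ is compact, or if Cram\'er's condition holds at every point of $A$, then
\[
\limsup_{n\to\infty}\lp[\Gamma_n\cap V\ne\emptyset]\le-\Big(\inf_{(x,s)\in V}J_x(s)-b\Big)^+.
\]
\end{description}
\end{theo}

\begin{cor}\label{supn}
Assume (H1), (H4) and (H5), and let every point of $A$ be regular and satisfy Cram\'er's condition. Set
\[
\Delta_n=\sup_{x\in A}\|r_n(x)-r(x)\|,\qquad
j(\delta)=\inf\{J_x(s):x\in A,\ \|s-r(x)\|\ge\delta\}.
\]
Then, for every $\delta>0$,
\[
\lim_{n\to\infty}\lp[\Delta_n>\delta]=-\big(j(\delta)-b\big)^+.
\]
If $b>\min_A\kappa_x$, then $\Delta_n\to\infty$ in probability. If $b<\min_A\kappa_x$, then $\PP[\Delta_n>\delta]\to0$ for some finite $\delta$.
\end{cor}

The next theorem shows that neither (T) nor regularity can be dropped from Corollary \ref{full}(i).

\begin{theo}\label{sharp}{\bf(Optimality)}
Fix $x$, the bandwidths, and a nonnegative kernel satisfying (H1).
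\begin{description}
\item (i) Let $q\ge3$, $p\ge1$ and $\gamma<\gamma'\le1$. There are a density for $(X,Y)$ satisfying (H2), (H3), (M$_p$) and $\Omega_x=\R^q$, and a closed set $V$, such that $0<\inf_VJ_x<\infty$ and
\[
\limsup_{n\to\infty}\lp[r_n(x)\in V]>-\gamma'\inf_VJ_x.
\]
For this density, $(r_n(x))$ satisfies no LDP with speed $(\nu_n)$.
\item (ii) If $K$ has compact support, there is a density satisfying (E), with $g(x)>0$ and $Y$ bounded, for which $(r_n(x))$ satisfies no LDP with speed $(\nu_n)$.
\end{description}
\end{theo}

\subsection{Large deviations for the semi-recursive estimator}

Let $(h_n)$ vary regularly with exponent $-a$, where $0<a<1/d$. Set
\[
\tilde\Psi_x(w)=\int_0^1\tau^{-ad}\,\Psi_x(\tau^{ad}w)\,d\tau,\qquad w\in\R^{q+1},
\]
and define $\tilde I_x,\tilde J_x,\tilde J_x^*,\tilde\kappa_x$ from $\tilde\Psi_x$ as above. For a nonnegative kernel, $\tilde\kappa_x=\kappa_x/(1-ad)$, so regularity has the same meaning for both estimators.

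\begin{theo}\label{rec}{\bf(Semi-recursive estimator)}
\begin{description}
\item (i) Proposition \ref{rate}, Theorems \ref{point}, \ref{unif} and \ref{sharp}(i), and Corollaries \ref{full}(i) and \ref{supn} hold for $\tilde r_n$, with $\tilde I_x,\tilde J_x,\tilde J^*_x,\tilde\kappa_x$.
\item (ii) Assume (H1)--(H3) and (T), and let $x$ be nonregular. Then the supports of the laws of $\tilde r_n(x)$ increase from some index $n_0$ on. Let $\Sigma$ be the closure of their union over $n\ge n_0$. The sequence $(\tilde r_n(x))$ satisfies the LDP with speed $(\nu_n)$ and rate function equal to $\tilde J_x$ on $\Sigma$ and to $\infty$ elsewhere.
\end{description}
\end{theo}

\paragraph{Comment}
Convexity gives $\tilde\Psi_x\le\Psi_x$, hence $\tilde J_x\ge J_x$. The comparison that \cite{MPT} makes between the moderate deviations of the two estimators thus has a counterpart for large deviations.

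\section{Proofs}

We treat the two estimators together and drop the tildes. We also drop the index $x$ when the point is fixed. Set $h_{n,i}=h_n$ and $\beta=0$ for the first estimator, and $h_{n,i}=h_i$ and $\beta=ad$ for the second. With $\bar y=(y,1)$ and $\omega_{n,i}=(h_n/h_{n,i})^d$, define
\[
k_{n,i}(x')=\omega_{n,i}K\Big(\frac{x'-X_i}{h_{n,i}}\Big),\qquad
\xi_{n,i}(x')=k_{n,i}(x')\bar Y_i .
\]
Then $Z_n(x'):=(m_n(x'),g_n(x'))=\nu_n^{-1}\sum_{i\le n}\xi_{n,i}(x')$. The letter $C$ denotes constants that do not depend on $n$.

By the standard properties of regular variation \cite[Section 1.5]{BGT},
\begin{equation}\label{rv}
\omega_{n,\lceil n\tau\rceil}\to\tau^\beta\ \ (0<\tau\le1),\qquad
\max_{i\le n}\omega_{n,i}\to1,\qquad
\sum_{i\le n}h_{n,i}^d\sim\frac{\nu_n}{1-\beta}.
\end{equation}
For every $c>0$ there is $R$ such that
\begin{equation}\label{loc}
\big|\omega_{n,i}K\big((x'-t)/h_{n,i}\big)\big|\ge c\quad\Longrightarrow\quad\|x'-t\|\le Rh_n.
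\end{equation}
Indeed, both factors are bounded above, so both are then bounded below, and $K$ vanishes at infinity. Under (M$_p$), a change of variables gives, for every integrable $K'$,
\begin{equation}\label{mom}
\E\Big[\omega_{n,i}\big|K'\big((x'-X_i)/h_{n,i}\big)\big|\,\|\bar Y_i\|^p\Big]\le Ch_n^d\|K'\|_1.
\end{equation}

Let $\rho$ be the image of $\tau^{-\beta}d\tau\,dz$ on $(0,1)\times\{K\ne0\}$ by $(\tau,z)\mapsto\tau^\beta K(z)$. Then $\int k\,d\rho=1$ and $\int|k|\,d\rho=\|K\|_1$. Let $\Pi$ be the image of $\rho\otimes\mu_x$ by $(k,y)\mapsto k\bar y$. This measure is carried by $\R^q\times(\R\setminus\{0\})$ and charges no linear hyperplane. Moreover,
\[
\int\|\xi\|\,d\Pi<\infty,\qquad
\Psi(w)=\int\big(e^{\ip w\xi}-1\big)\,d\Pi,\qquad
\kappa\le\Pi(\R^{q+1}).
\]
For a given $w=(u,v)$, put $G_t(k)=\int(e^{k\ip w{\bar y}}-1)^+\mu_t(dy)$. This function is convex in $k$ and vanishes at $0$, so that
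\begin{equation}\label{G}
G_t(\tau k)\le\tau G_t(k),\qquad0<\tau\le1.
\end{equation}
Since $\Psi(w)\le\int G_x\,d\rho$, it follows that
\begin{equation}\label{fin}
\Psi_x(u,v)\le\frac{\|K\|_1}{\|K\|_\infty}\,e^{\|K\|_\infty|v|}\max_\pm M_x(\pm\|K\|_\infty u).
\end{equation}

Let $\mathcal C$ be the set of continuous functions on $\R^{q+1}$ with compact support contained in $\R^q\times(\R\setminus\{0\})$. Put $\chi(c)=ce^c-e^c+1\ge0$ and, for $\varphi\in\mathcal C$,
\[
\zeta_\varphi=\int\xi e^{\varphi(\xi)}\,d\Pi,\qquad\HH(\varphi)=\int\chi(\varphi(\xi))\,d\Pi.
\]

\begin{prop}\label{dual}
Assume (H1) and (H2).
\begin{description}
\item (i) For $s\in\Omega$, we have $J(s)=\inf\{\HH(\varphi):\varphi\in\mathcal C,\ \zeta_\varphi=t\bar s\text{ for some }t\ne0\}<\infty$.
\item (ii) Let $0<\alpha<\kappa$. There is a bounded set $W_\alpha$, on which $\Psi$ is bounded, such that $I(\zeta)>\alpha$ implies $\ip w\zeta-\Psi(w)>\alpha$ for some $w\in W_\alpha$.
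\end{description}
\end{prop}

In the following lemmas, (H1)--(H3) hold at $x$, and $(x_n)$ is any sequence tending to $x$. The set $D_n$ is either $\{x_n\}$ or, if (H4) holds, a ball $B(x_n,\eta_nh_n)$ with $\eta_n\to0$.

\begin{lem}\label{conv}
If $F$ is continuous and $|F(\xi)|\le C\|\xi\|$, then $\nu_n^{-1}\sum_i\E F(\xi_{n,i}(x_n))\to\int F\,d\Pi$.
\end{lem}

\begin{lem}\label{low}
Let $U$ be an open neighbourhood of $s\in\Omega$, and let $0<\epsilon<1$. There are $\delta,R,C>0$ with the following property. For all large $n$, and all points $x^1,\dots,x^N$ of $B(x,\delta)$ at mutual distances greater than $2Rh_n$,
\[
\PP\big[\exists j,\ r_n(x^j)\in U\big]\ge\frac{(1-\epsilon)^2N}{e^{\nu_n(J(s)+\epsilon)}+(N-1)e^{Cnh_n^{2d}}}.
\]
\end{lem}

\begin{lem}\label{cher}
If $W$ is a bounded set on which $\Psi$ is bounded, then for every $\alpha>0$,
\[
\limsup_{n\to\infty}\ \sup_{w\in W}\ \lp\Big[\sup_{x'\in D_n}\ip w{Z_n(x')}\ge\Psi(w)+\alpha\Big]\le-\alpha.
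\]
\end{lem}

\begin{lem}\label{cov}
Let $P\subset\R^q$ be bounded, $c\in\R$ and $\epsilon>0$. For each $L\ge2$ there is $P_L\subset P$, with at most $CL^{(q-2)^+/2}\log L$ elements and $C$ independent of $L$, such that the following holds. If $\|y\|\le L$ and $\ip uy>c$ for some $u\in P$, then $\ip{u'}y>c-\epsilon$ for some $u'\in P_L$.
\end{lem}

\begin{lem}\label{up}
Let $\pi$ be the orthogonal projection onto the linear span $\mathcal E$ of $\{u:\Psi(u,v)<\infty\text{ for some }v\}$. For $0<\alpha<\kappa$ and $\ell>0$,
\[
\limsup_{n\to\infty}\lp\big[\exists x'\in D_n,\ I(Z_n(x'))>\alpha,\ \|\pi m_n(x')\|\le e^{\ell\nu_n}\big]\le-\alpha+\frac{\ell(q-2)^+}2.
\]
\end{lem}

The lemmas are proved in Section 3.1, and the theorems and corollaries in Sections 3.2 to 3.5. The two propositions, which depend on none of these results, are proved in Section 3.6.

\subsection{Proof of the lemmas}

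\subsubsection{Proof of Lemma \ref{conv}}
With $\omega=\omega_{n,\lceil n\tau\rceil}$ and $h=h_{n,\lceil n\tau\rceil}$, the normalized sum equals
\[
\int_0^1\!\!\int_{\R^d}\Big[\int\omega^{-1}F\big(\omega K(z)\bar y\big)\,\mu_{x_n-hz}(dy)\Big]dz\,d\tau.
\]
Fix $\tau$ and $z$. The integrand in brackets, divided by $1+\|y\|$, is bounded by $C|K(z)|$. By \eqref{rv}, it converges locally uniformly in $y$. By (H2), the finite measures $(1+\|y\|)\mu_{x_n-hz}(dy)$ converge weakly. The bracket therefore tends to $\int\tau^{-\beta}F(\tau^\beta K(z)\bar y)\mu_x(dy)$. It is bounded by $C|K(z)|$, so dominated convergence applies.\fin

\subsubsection{Proof of Lemma \ref{low}}
By Proposition \ref{dual}(i), choose $\varphi\in\mathcal C$ with $\zeta_\varphi=t\bar s$, $t\ne0$, and $\HH(\varphi)<J(s)+\epsilon$. Set
\[
c_{n,i}(x')=\E e^{\varphi(\xi_{n,i}(x'))},\qquad
\Lambda_n(x')=\prod_{i\le n}\frac{e^{\varphi(\xi_{n,i}(x'))}}{c_{n,i}(x')}.
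\]
By \eqref{mom}, $|c_{n,i}(x')-1|\le Ch_n^d$. Under the probability $\mathbb Q_n=\Lambda_n(x_n)\cdot\PP$, the observations are independent. We claim that, for $F$ as in Lemma \ref{conv},
\begin{equation}\label{lln}
\nu_n^{-1}\sum_iF(\xi_{n,i}(x_n))\to\int Fe^\varphi\,d\Pi\quad\text{in }\mathbb Q_n\text{-probability}.
\end{equation}
The means converge by Lemma \ref{conv}. If $F$ is bounded, the variances are $O(1/\nu_n)$, which proves the claim. In general, let $F_L$ be $F$ truncated at $\pm L$. The mean of $\nu_n^{-1}\sum_i|F-F_L|(\xi_{n,i}(x_n))$ tends to $\int|F-F_L|e^\varphi d\Pi$, which tends to $0$ as $L\to\infty$. This proves \eqref{lln}, and the argument is valid for every $\varphi\in\mathcal C$.

Lemma \ref{conv} also gives $\nu_n^{-1}\sum_i\log c_{n,i}(x_n)\to\int(e^\varphi-1)d\Pi$. Hence $Z_n(x_n)\to t\bar s$ and $\nu_n^{-1}\log\Lambda_n(x_n)\to\HH(\varphi)$ in $\mathbb Q_n$-probability. Put
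\[
S_n(x')=\Lambda_n(x')\,\mathbf 1\big\{r_n(x')\in U,\ \Lambda_n(x')\le e^{\nu_n(J(s)+\epsilon)}\big\}.
\]
We have shown that $\E S_n(x_n)\to1$ for every sequence $x_n\to x$. So there is $\delta>0$ such that $\E S_n(x')\ge1-\epsilon$ for all large $n$ and all $x'\in B(x,\delta)$. Also, $\E S_n(x')^2\le e^{\nu_n(J(s)+\epsilon)}$.

By \eqref{loc}, there is $R$ such that $\varphi(\xi_{n,i}(x'))=0$ unless $\|X_i-x'\|\le Rh_n$. For $j\ne l$, one of $\varphi(\xi_{n,i}(x^j))$ and $\varphi(\xi_{n,i}(x^l))$ is therefore zero. The exponential of their sum thus has mean $c_{n,i}(x^j)+c_{n,i}(x^l)-1$. Since $S_n\le\Lambda_n$, we get
\[
\E\big[S_n(x^j)S_n(x^l)\big]\le\prod_{i\le n}\Big(1-\frac{(c_{n,i}(x^j)-1)(c_{n,i}(x^l)-1)}{c_{n,i}(x^j)\,c_{n,i}(x^l)}\Big)\le e^{Cnh_n^{2d}}.
\]
It remains to apply $\PP[S>0]\ge(\E S)^2/\E S^2$ to $S=\sum_jS_n(x^j)$.\fin

\subsubsection{Proof of Lemma \ref{cher}}
If $D_n$ is a ball, let $K_n^+(z)$ and $K_n^-(z)$ be the supremum and infimum of $K$ on $B(z,2\eta_n)$. Otherwise, let $K_n^\pm=K$. In both cases $\|K_n^\pm-K\|_1\to0$, by (H4) and dominated convergence in the first one. Property \eqref{loc} holds for $K_n^\pm$, with $R$ independent of $n$. For $w=(u,v)\in W$, set
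\[
T_i=\max_\pm\ \omega_{n,i}K_n^\pm\Big(\frac{x_n-X_i}{h_{n,i}}\Big)\ip w{\bar Y_i}.
\]
For large $n$ we have $h_n\le2h_{n,i}$ for all $i\le n$, and so $\nu_n\sup_{D_n}\ip w{Z_n}\le\sum_iT_i$. Fix $0<\theta<\theta_1<\theta_2<\theta_3<1$. All the estimates below are uniform in $w\in W$.

We first show that, for large $n$,
\begin{equation}\label{ui}
\sum_i\E\big(e^{\theta_1T_i}-1\big)^+\le C\nu_n.
\end{equation}
Let $k_-\le0<k_+$ be the essential bounds of $K$, and let $k_*$ stand for any nonzero one. We have $\int G_x\,d\rho\le\Psi(w)+\|w\|\int\|\xi\|d\Pi\le C$ and $\rho\{k:k/k_*\ge\theta_3\}>0$. So \eqref{G} gives $G_x(\theta_3k_*)\le C$. It follows that $\theta_3k_*u\in Q_L$, for some $L$ independent of $w$. By (H3), there are $\delta,\theta_0>0$ such that
\[
G_t(\theta_2k_*)\le C\ \text{ for }t\in B(x,\delta),\qquad
G_t(\theta_0k_*)\le C\ \text{ for all }t.
\]
Let $k=\omega_{n,i}K_n^\pm((x_n-t)/h_{n,i})$. For large $n$, all $i\le n$ and almost all $t$, we have $\theta_1k\in[\theta_2k_-,\theta_2k_+]$ by \eqref{rv}. If $t\notin B(x,\delta)$, we also have $\theta_1k\in[\theta_0k_-,\theta_0k_+]$ by \eqref{loc}. Thus \eqref{G} gives $G_t(\theta_1k)\le C|k|$ for almost all $t$. Integrating in $t$, and summing over $i$ and over the two signs, we obtain \eqref{ui}.

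Now let $\epsilon>0$. For $L'$ large enough, the Lipschitz function $F(c)=e^{\theta\min(c,L')}-1$ satisfies
\[
e^{\theta c}-1\le F(c)+\epsilon\,(e^{\theta_1c}-1)^+,\qquad c\in\R.
\]
By \eqref{mom}, $\sum_i\E|T_i-\ip w{\xi_{n,i}(x_n)}|=o(\nu_n)$. The functions $w\mapsto\nu_n^{-1}\sum_i\E F(\ip w{\xi_{n,i}(x_n)})$ have a common Lipschitz constant, so their convergence in Lemma \ref{conv} is uniform on $W$. Their limit is at most $\Psi(\theta w)\le\theta\Psi(w)$. Therefore
\[
\log\E e^{\theta\sum_iT_i}\le\sum_i\E\big(e^{\theta T_i}-1\big)\le\nu_n\big(\theta\Psi(w)+C\epsilon+o(1)\big).
\]
By Markov's inequality, the upper limit in the lemma is at most $-\theta\alpha+C\epsilon$. Let $\epsilon\to0$, and then $\theta\to1$.\fin

\subsubsection{Proof of Lemma \ref{cov}}
Embedding $\R$ in $\R^2$, we may assume $q\ge2$. We start with a form of Dudley's construction \cite{Dud}.

\medskip\noindent\emph{Claim. Let $S\subset[-1,1]^{q-1}$ be compact, convex and nonempty, and let $0<\delta\le1$. The points of the cube at distance at least $\delta$ from $S$ are covered by at most $C_q\delta^{-(q-2)/2}$ closed half-spaces disjoint from $S$.}

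\medskip
For $z$ on the sphere of centre $0$ and radius $\sqrt q+1$ in $\R^{q-1}$, let $\hat z$ be its projection on $S$, and let $e(z)=(z-\hat z)/\|z-\hat z\|$. The map $z\mapsto\hat z$ is $1$-Lipschitz. Since $\|z-\hat z\|\ge1$, the map $e$ is $4$-Lipschitz. Take a $\sqrt\delta/4$-net of the sphere with at most $C_q\delta^{-(q-2)/2}$ points $z'$. The half-spaces $\{y:\ip{e(z')}{y-\hat z'}\ge\delta/4\}$ are disjoint from $S$.

Let $y$ be a point of the cube at distance $\delta'\ge\delta$ from $S$. The ray from its projection on $S$ through $y$ meets the sphere at a point $z$, and $y=\hat z+\delta'e(z)$. Let $z'$ be the closest point of the net. Then $\ip{e(z')}{e(z)}\ge1/2$ and $\ip{e(z)}{\hat z-\hat z'}\ge0$, so
\[
\ip{e(z')}{y-\hat z'}\ge\frac\delta2+\ip{e(z')-e(z)}{\hat z-\hat z'}\ge\frac\delta4.
\]
This proves the claim.

Let $T\ge1$ bound the norms in $P$. A finite $\epsilon/\sqrt q$-net of $P$ deals with all $y\in[-1,1]^q$. For the other points, fix a small $\eta\in(0,1)$ and set $c'=c-|c|\eta-\eta$. For each $L_j=(1+\eta)^j\le L$, $j\ge0$, and each facet $\Phi$ of $[-L_j,L_j]^q$, put
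\[
S=\{y\in\Phi:\ip uy\le c'\text{ for all }u\in P\},\quad
S'=\{y\in\Phi:\ip uy>c'+\eta\text{ for some }u\in P\}.
\]
The distance between these sets is at least $\eta/T$. After rescaling, the claim covers $S'$ by at most $CL_j^{(q-2)/2}$ compact convex sets $H\subset\Phi\setminus S$. If $S$ is empty, we take $H=\Phi$.

For each $H$, the compact convex sets $\{y\in H:\ip uy\le c'\}$, $u\in P$, have empty intersection. By Helly's theorem in dimension $q-1$, at most $q$ of them already have empty intersection. We put the corresponding vectors $u$ in $P_L$. The resulting set has the required size.

Finally, let $y\notin[-1,1]^q$ satisfy $\|y\|\le L$ and $\ip uy>c$ for some $u\in P$. Write $y=\tau y'$, with $1\le\tau<1+\eta$ and $y'$ on one of the facets. Then $y'\in S'$, so $\ip{u'}{y'}>c'$ for some $u'\in P_L$. Hence $\ip{u'}y>c'-|c'|\eta$, which exceeds $c-\epsilon$ if $\eta$ is small enough.\fin

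\subsubsection{Proof of Lemma \ref{up}}
Lemma \ref{cher}, applied to $w=(0,\pm1)$, gives a constant $L_0$ such that
\begin{equation}\label{gn}
\limsup_{n\to\infty}\lp\Big[\sup_{D_n}|g_n|>L_0\Big]\le-\alpha.
\end{equation}
Let $T\ge1$ bound the norms in $W_\alpha$, and let $0<\epsilon<\alpha/4$. For $t_0$ in a finite $\epsilon/T$-net of $[-L_0,L_0]$ and $c\in\epsilon\mathbb Z$, set
\[
W(t_0,c)=\{(u,v)\in W_\alpha:\ c\le\alpha+\Psi(u,v)-vt_0<c+\epsilon\}.
\]
Only finitely many of these sets are nonempty. Apply Lemma \ref{cov} to the set of first components of each of them, with threshold $c-\epsilon$ and $L=e^{\ell\nu_n}$. Complete each selected $u'$ to a point $w'=(u',v')$ of $W(t_0,c)$. This gives at most $C\nu_ne^{\ell\nu_n(q-2)^+/2}$ points $w'$.

Let $\zeta=(y,t)$ satisfy $I(\zeta)>\alpha$, $|t|\le L_0$ and $\|\pi y\|\le L$. Take $w=(u,v)$ from Proposition \ref{dual}(ii), then $t_0$ within $\epsilon/T$ of $t$, then $c$ such that $w\in W(t_0,c)$. Since $u\in\mathcal E$, we have $\ip u{\pi y}=\ip uy>c-\epsilon$. So some selected $w'\in W(t_0,c)$ satisfies $\ip{u'}y=\ip{u'}{\pi y}>c-2\epsilon$, and
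\[
\ip{w'}\zeta-\Psi(w')>c-3\epsilon+v't_0-\Psi(w')>\alpha-4\epsilon.
\]
We conclude by \eqref{gn}, a union bound over $w'$, and Lemma \ref{cher} for $W_\alpha$, letting $\epsilon\to0$.\fin

\subsection{Proof of Theorem \ref{point} and Corollary \ref{full}}

\subsubsection{Proof of Theorem \ref{point}}
(i) Lemma \ref{low} with $N=1$ gives the bound $-\inf_{U\cap\Omega}J$. This equals $-\inf_UJ$, because $J\le\kappa$ on $\Omega$ and $J=\kappa$ elsewhere.

\medskip\noindent
(ii) In each of the three cases we prove the stronger bound
\begin{equation}\label{cell}
\limsup_{n\to\infty}\lp\big[\exists x'\in D_n,\ r_n(x')\in V\big]\le-\inf_VJ_x.
\end{equation}
We may assume that $V\ne\emptyset$ and $\inf_VJ>0$. Let $0<\alpha<\inf_VJ$, so that $\alpha<\kappa$. By Proposition \ref{rate}, $J(r_n(x'))\le I(Z_n(x'))$. This includes the case $g_n(x')=0$, where $J(0)\le\kappa\le I(Z_n(x'))$. Thus $r_n(x')\in V$ implies $I(Z_n(x'))>\alpha$.

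Call a sequence of events negligible if its probability is at most $e^{-\nu_n(\alpha-o(1))}$. By Lemma \ref{up} with $\ell\to0$, it suffices to show the following: outside negligible events, $\|\pi m_n(x')\|\le C$ whenever $x'\in D_n$ and $r_n(x')\in V$.

Let $K$ be signed and $\Psi(u,v)<\infty$. Then $M_x(ku)<\infty$ for $\rho$-almost every $k$, hence for values of $k$ of both signs. By \eqref{fin}, $\Psi(\pm\delta u,0)<\infty$ for some $\delta>0$. So $\mathcal E$ has a basis $(e_j)$ with $\Psi(\pm e_j,0)<\infty$. Under Cram\'er's condition, such a basis is given directly by \eqref{fin}. In both cases, Lemma \ref{cher} for the points $(\pm e_j,0)$ yields the required bound.

Let $V$ be bounded, and choose $v$ with $-\Psi(0,v)>\alpha$. By Lemma \ref{cher} for $w=(0,v)$, the event that $g_n$ vanishes somewhere on $D_n$ is negligible. Outside this event and the one in \eqref{gn}, $r_n(x')\in V$ implies $\|m_n(x')\|\le L_0\sup_{s\in V}\|s\|$.

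\medskip\noindent
(iii) Rosenthal's inequality \cite{Ros} states that
$\E(\sum V_i)^p\le C_p\{(\sum\E V_i)^p+\sum\E V_i^p\}$
for independent nonnegative variables $V_i$. With \eqref{mom}, it gives $\E\|m_n(x)\|^p\le C$. Hence $\PP[\|m_n(x)\|>e^{\ell\nu_n}]\le Ce^{-p\ell\nu_n}$. For $\alpha$ as above, Lemma \ref{up} bounds the upper limit by
\[
\max\big\{-p\ell,\ -\alpha+\ell(q-2)^+/2\big\}.
\]
For $\ell=\gamma\alpha/p$, both terms equal $-\gamma\alpha$.\fin

\subsubsection{Proof of Corollary \ref{full}}
Part (i) follows from Theorem \ref{point}, since at a regular point $J=\infty$ on any set that misses $\Omega$.

Let $x$ be nonregular, so that $K$ is nonnegative and $\kappa<\infty$. Suppose that a closed set $\Sigma\supset\Omega$ has the following two properties.
\begin{description}
\item (a) For every closed $V$ disjoint from $\Sigma$, $\PP[r_n(x)\in V]=0$ for large $n$.
\item (b) For every open $U$ that meets $\Sigma$, $\liminf\lp[r_n(x)\in U]\ge-\kappa$.
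\end{description}
Then the LDP holds with rate function $J$ on $\Sigma$ and $\infty$ elsewhere. Indeed, the lower bound follows from Theorem \ref{point}(i) if $U$ meets $\Omega$, and from (b) otherwise. The upper bound follows from (a) if $V$ misses $\Sigma$. Otherwise $\inf_VJ=\inf_{V\cap\Sigma}J$, and Theorem \ref{point} applies.

Take $\Sigma=\overline\Omega\cup\{0\}$. The estimator is $0$ or a convex combination of the $Y_i$ with nonzero weight. In the first case of (ii), these lie in $\overline\Omega$. In the second case, they lie within a deterministic distance $o(1)$ of the compact set $\overline\Omega$. This gives (a).

An open set that meets $\overline\Omega$ meets $\Omega$, so (b) needs checking only for neighbourhoods of $0$. All the weights vanish with probability $(1-(\kappa+o(1))h_n^d)^n$, which gives (b).\fin

\subsection{Proof of Theorem \ref{unif} and Corollary \ref{supn}}

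\subsubsection{Proof of Theorem \ref{unif}}
(i) By Proposition \ref{rate}(iii), it is enough to consider points $(x,s)\in U$ with $s\in\Omega_x$. Choose $\delta_0>0$ and an open neighbourhood $U_0$ of $s$ such that $(A\cap B(x,\delta_0))\times U_0\subset U$. Apply Lemma \ref{low} to $U_0$, with $\delta\le\delta_0$. If $b=0$, take the single point $x$.

If $b>0$, then $N(A,h_n)\le Ch_n^{-d}$ forces $\nu_n=O(\log(1/h_n))$, so that $nh_n^{2d}\to0$. Take a maximal subset of $A\cap B(x,\delta)$ with mutual distances greater than $2Rh_n$. It has at least $N(A\cap B(x,\delta),h_n)/C=e^{\nu_n(b+o(1))}$ points. Hence
\[
\PP[\Gamma_n\cap U\ne\emptyset]\ge\frac{(1-\epsilon)^2}{e^{\nu_n(J_x(s)+\epsilon-b+o(1))}+1+o(1)}.
\]
Since $\epsilon$ is arbitrary, both assertions follow.

\medskip\noindent
(ii) Cover $A$ by at most $C\nu_n^dN(A,h_n)=e^{\nu_n(b+o(1))}$ balls of radius $h_n/\nu_n$ centred in $A$. Let $D_n$ be one of them for which
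\[
p_n=\PP\big[\exists x'\in D_n\cap A,\ (x',r_n(x'))\in V\big]
\]
is largest. Since probabilities are at most one, it suffices to prove $\limsup\nu_n^{-1}\log p_n\le-\alpha$ for every real $\alpha<\iota:=\inf_{(x,s)\in V}J_x(s)$. We pass to a subsequence that realizes the upper limit and along which the centres converge to some $x\in A$. Consider the closed sets
\[
V_\delta=\{s:\ (x',s)\in V\text{ for some }x'\text{ with }\|x'-x\|\le\delta\}.
\]

We claim that $J_x>\alpha$ on $V_\delta$ for small $\delta$. Otherwise there are points $(x_l',s_l)\in V$ with $x_l'\to x$ and $J_x(s_l)\le\alpha$. Since $\kappa_{x'}$ is a fixed multiple of $g(x')$, we have $\iota\le\kappa_{x_l'}\to\kappa_x$, and so $\alpha<\kappa_x$. The sequence $(s_l)$ is then bounded, either because $V$ is compact or by Proposition \ref{rate}(iv). A limit point $s$ satisfies $(x,s)\in V$ and $J_x(s)\le\alpha$, which is impossible.

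We conclude by applying \eqref{cell} to $V_\delta$, which is bounded when $V$ is compact.\fin

\subsubsection{Proof of Corollary \ref{supn}}
The function $r$ is continuous on $A$. Apply Theorem \ref{unif} to the sets $\{\|s-r(x)\|>\delta\}$ and $\{\|s-r(x)\|\ge\delta\}$. Both infima equal $j(\delta)$, because $J_x^*=J_x$ is continuous in $s$. This gives the limit. If $b>\min_A\kappa_x$, then $j(\delta)<b$ for every $\delta$, and so $\PP[\Delta_n>\delta]\to1$.

If $b<\min_A\kappa_x$, choose $v$ with $\min_A\{-\Psi_x(0,v)\}>b$. This is possible because $\Psi_x(0,v)/g(x)$ does not depend on $x$. By (H3), Cram\'er's condition and \eqref{fin}, the convex functions $\Psi_x$, $x\in A$, are uniformly bounded near $(0,v)$. They are therefore equicontinuous at this point. By the definition of $J_x$,
\begin{equation}\label{far}
J_x(s)\ge-\Psi_x\big(-vs/\|s\|^2,\,v\big),\qquad s\ne0.
\end{equation}
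Hence $j(\delta)>b$ for large $\delta$.\fin

\subsection{Proof of Theorem \ref{sharp}}
In both parts, $X$ is uniform on the unit cube centred at $x$, so that $g(x)=1$.

\subsubsection{Proof of (i)}
The response will have rare large values lying just outside a circular cone. Let $k_+$ be the essential supremum of $K$, and fix $\theta<1$ with $\gamma<\theta^3\gamma'$. We shall choose $\alpha>0$ small, and then $\sigma\in(0,1)$ small. In the bounds of the form $C\sigma$ below, $C$ does not depend on $\sigma$.

Take an increasing sequence $(n_j)$ with $\nu_{n_j}\ge j^2$, and set
\[
L_j=e^{\gamma\alpha\nu_{n_j}/p},\qquad p_j=\sigma2^{-j}L_j^{-p}.
\]
Note that $e^{\alpha\nu_{n_j}}=L_j^{p+(q-2)/2}$. Let $X,G,\Theta,N$ be independent. Here $G$ is standard Gaussian in $\R^q$, $\Theta$ is uniform on the unit sphere of $\R^{q-1}$, and $N$ equals $j\ge1$ with probability $p_j$ and equals $0$ otherwise. Set
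\[
Y=\sigma G+\mathbf 1_{\{N\ge1\}}\big(L_N\Theta,\ L_N-\alpha\nu_{n_N}\big).
\]
Then $Y$ has a positive density, and $\E\|Y\|+\E\|Y\|^p\le C\sigma$. Assumptions (H2), (H3) and (M$_p$) hold because $Y$ is independent of $X$. Define the closed set
\[
V=\{(s',s_q)\in\R^{q-1}\times\R:\ \|s'\|-s_q\ge\theta^2\alpha k_+\}.
\]

\emph{The rate function on $V$.} For a unit vector $\phi\in\R^{q-1}$, let $u_\phi=(\phi,-1)$. On $\{N=j\}$, $j\ge1$, we have
\begin{equation}\label{jump}
\ip{u_\phi}{Y-\sigma G}=\alpha\nu_{n_j}-L_j\|\Theta-\phi\|^2/2.
\end{equation}
The sphere has dimension $q-2$, so $\E e^{-L\|\Theta-\phi\|^2/2}\le CL^{-(q-2)/2}$. Hence
\[
\E e^{\ip{u_\phi}Y}\le e^{\sigma^2}\Big(1+C\sum_jp_jL_j^p\Big)\le e^{C\sigma}.
\]
By Jensen's inequality, $\E e^{\tau\ip{u_\phi}Y}\le e^{C\sigma\tau}$ for $0\le\tau\le1$.

Given $s\in V$, choose $\phi$ with $\ip\phi{s'}=\|s'\|$, and take $u=u_\phi/k_+$ in the definition of $J$. With $c=\theta^2\alpha-C\sigma/k_+$, we obtain
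\[
J(s)\ge\int(1-e^{-ck})\,\rho(dk)\ge c\,(1-ck_+/2)\ge\theta^3\alpha,
\]
provided that $\alpha$, and then $\sigma$, are small enough. As $\Omega=\R^q$, it follows that $\theta^3\alpha\le\inf_VJ<\infty$.

\emph{The probability of $V$.} Let $n=n_j$. Call an index $i\le n$ exceptional if $N_i=j$, $\|G_i\|\le1$ and $k_{n,i}(x)>\theta k_+$. The sum $\sum_i\PP[k_{n,i}(x)>\theta k_+]$ lies between two positive multiples of $\nu_n$. The upper estimate follows from \eqref{mom}, and the lower one from Lemma \ref{conv} with $F(y,t)=\min\{1,(t-\theta k_+)^+\}$. So the mean number of exceptional indices is of exact order $\nu_np_j$, which tends to $0$.

Let $E_i$ be the event that $i$ is exceptional, that no other index is, and that
\[
\big\|Z_n(x)-\nu_n^{-1}\xi_{n,i}(x)-(\E Y,1)\big\|\le\sigma.
\]
The last two requirements are independent of the first. Their probability tends to one uniformly in $i$, by \eqref{lln} with $\varphi=0$ and by \eqref{mom}. The events $E_i$ are disjoint, so
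\[
\PP\Big[\bigcup_iE_i\Big]\ge\nu_np_j/C=e^{-\nu_n(\gamma\alpha+o(1))}.
\]
On $E_i$, for large $j$, we have $0<g_n(x)\le1+2\sigma$. By \eqref{jump}, we also have $\ip{u_{\Theta_i}}{m_n(x)}\ge\theta k_+\alpha-C\sigma$. Hence $r_n(x)\in V$ if $\sigma$ is small. The upper limit is therefore at least $-\gamma\alpha>-\gamma'\inf_VJ$.

Finally, suppose that an LDP holds with some rate function $J'$. Compare its lower bound with Theorem \ref{point}(ii) on small balls. Since $J$ is continuous, this gives $J'\ge J$. The upper bound for $J'$ then fails on $V$.\fin

\subsubsection{Proof of (ii)}
Let $K$ vanish outside $B(0,R)$. Here $\kappa=\lambda(K>0)$. Given $X=t$, let $Y$ be uniform on $[2,3]^q$ with probability $e(t)$, and uniform on $[0,1]^q$ otherwise. We take $e(t)=e_j$ if $\delta_{j+1}<\|t-x\|\le\delta_j$, and $e(t)=0$ elsewhere.

The sequences are built by induction from $\delta_1=1/2$. Given $\delta_j$, choose indices $n_j<n_j'$ such that $Rh_{n_j}$ and $Rh_{n_j'}$ are at most $\delta_j$, $\nu_{n_j}\ge\nu_{n_{j-1}}+1$ if $j\ge2$, and $\nu_{n_j'}\ge\nu_{n_j}^3$. Put $e_j=\exp(-\nu_{n_j}^2)$. Then choose $0<\delta_{j+1}\le\delta_j/2$ with $\lambda(B(x,\delta_{j+1}))\le\kappa h_{n_j'}^d/2$. Since $e_j$ decreases to $0$, (E) holds.

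For $n=n_j$, the event $r_n(x)\in(1,4)^q$ requires an observation of positive weight in $[2,3]^q$. Its probability is thus at most $\kappa\nu_ne^{-\nu_n^2}$. A rate function would therefore be infinite on $(1,4)^q$.

For $n=n_j'$, consider the event that exactly one weight is nonzero. It gives
\[
\PP\big[r_n(x)\in[2,3]^q\big]\ge\tfrac12\kappa\nu_ne_j(1-\kappa h_n^d)^{n-1}=e^{-\nu_n(\kappa+o(1))}.
\]
This contradicts the upper bound on $[2,3]^q$.\fin

\subsection{Proof of Theorem \ref{rec}}
The proofs of the statements listed in (i) cover both values of $\beta$.

For (ii), let $p_i=\PP[K((x-X_i)/h_i)\ne0]$. By dominated convergence, $p_i\sim g(x)\lambda(K>0)h_i^d$. So $\sum_{i\le n}p_i\sim\tilde\kappa_x\nu_n$ by \eqref{rv}. Choose $n_0$ such that $p_i<1$ for $i>n_0$, and let $n_0\le l\le n$. If the weights of indices $l+1,\dots,n$ vanish, then $\tilde r_n(x)=\tilde r_l(x)$. Hence, for every open set $U$,
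\[
\PP[\tilde r_n(x)\in U]\ge\PP[\tilde r_l(x)\in U]\prod_{l<i\le n}(1-p_i).
\]
The product is positive, so the supports increase. For fixed $l$, the product equals $e^{-\nu_n(\tilde\kappa_x+o(1))}$, which gives property (b) of Section 3.2.2. Property (a) holds by the definition of $\Sigma$, and $\Omega\subset\Sigma$ by Theorem \ref{point}(i). The LDP follows as in Section 3.2.2.\fin

\subsection{Proof of Propositions \ref{dual} and \ref{rate}}

\subsubsection{Proof of Proposition \ref{dual}}
(i) Set $I_0(\zeta)=\inf\{\HH(\varphi):\varphi\in\mathcal C,\ \zeta_\varphi=\zeta\}$. The functions $e^\varphi$ form a convex set, on which $\zeta_\varphi$ is affine and $\HH(\varphi)$ is convex. So $I_0$ is convex and nonnegative. Its Legendre transform is
\[
I_0^*(w)=\sup_{\varphi\in\mathcal C}\int\big(\ip w\xi e^{\varphi}-\chi(\varphi)\big)\,d\Pi=\Psi(w).
\]
Indeed, the integrand is at most $e^{\ip w\xi}-1$. Conversely, take $\varphi_j=\phi_j\ip w\cdot$, where $\phi_j\in\mathcal C$ and $0\le\phi_j\uparrow1$ on $\R^q\times(\R\setminus\{0\})$. The integrands are then at least $\ip w\xi$ and increase to $e^{\ip w\xi}-1$, so monotone convergence applies. In particular, $I=I_0^{**}\le I_0$.

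Let $\mathcal O=\R^{q+1}$ if $K$ is signed, and $\mathcal O=\{t\bar s:t>0,\ s\in\Omega\}$ otherwise. We show that $I_0$ is finite on this open set. Suppose that $I_0(\zeta)=\infty$ for some $\zeta\in\mathcal O$. By separation, there is $w\ne0$ with $\ip w{\zeta_\varphi}\le\ip w\zeta$ for all $\varphi$. Then $\Psi(\tau w)/\tau\le\ip w\zeta$ for all $\tau>0$. Letting $\tau\to\infty$, monotone convergence shows that $\ip w\xi\le0$ for $\Pi$-almost every $\xi$, and that $\ip w\zeta\ge0$.

If $K$ is signed, the first property forces $\ip w{\bar y}=0$ for $\mu_x$-almost every $y$, contrary to (H2). If $K$ is nonnegative, it makes the nonzero affine function $y\mapsto\ip w{\bar y}$ nonpositive on the open set $\Omega$, hence negative there. This contradicts $\ip w\zeta\ge0$.

Now fix $s\in\Omega$. The convex function $f(y)=\inf_tI_0(y+ts,t)$ is finite near $0$, and $f^*(u)=\Psi(u,-\ip us)$. A proper convex function equals its biconjugate in the interior of its domain \cite{Roc}. Thus
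\[
\inf_tI_0(t\bar s)=f(0)=f^{**}(0)=J(s).
\]
The convex function $t\mapsto I_0(t\bar s)$ is finite at $t=1$, so its upper limit as $t\downarrow0$ is at most its value at $0$. The infimum may therefore be restricted to $t\ne0$.

\medskip\noindent
(ii) Write $\HH(w)=\int\chi(\ip w\xi)\,d\Pi$, and let $W_\alpha=\{w:\HH(w)\le\alpha\}$. Suppose that $w_j\in W_\alpha$, $\|w_j\|\to\infty$ and $w_j/\|w_j\|$ converges. Since $\Pi$ charges no linear hyperplane, $|\ip{w_j}\xi|\to\infty$ almost everywhere. As $\chi(-\infty)=1$ and $\chi(+\infty)=\infty$, Fatou's lemma gives $\alpha\ge\Pi(\R^{q+1})\ge\kappa$, a contradiction. So $W_\alpha$ is bounded. The inequality $|e^c-1|\le|c|+\chi(c)$ shows that $\Psi$ is bounded on $W_\alpha$.

Let $I(\zeta)>\alpha$, and choose $w$ with $\ip w\zeta-\Psi(w)>\alpha$. We may assume $\HH(w)>\alpha$. The function $\psi(\tau)=\Psi(\tau w)$ is finite and convex on $[0,1]$. On $(0,1)$ it can be differentiated under the integral, and $\tau\psi'(\tau)-\psi(\tau)=\HH(\tau w)$. This quantity is continuous on $(0,1)$ and increases from $0$ to $\HH(w)$, so it equals $\alpha$ at some $\tau\in(0,1)$. By convexity,
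\[
\ip w\zeta>\alpha+\psi(1)\ge\alpha+\psi(\tau)+(1-\tau)\psi'(\tau)=\psi'(\tau).
\]
Hence $\ip{\tau w}\zeta-\Psi(\tau w)>\alpha$, with $\tau w\in W_\alpha$.\fin

\subsubsection{Proof of Proposition \ref{rate}}
Jensen's inequality in the variable $y$ gives
\[
\Psi(u,v)\ge\Psi\big(0,v+\ip u{r(x)}\big)\ge-\kappa.
\]
So $I(0,0)=\kappa$, $0\le J\le\kappa$ and $J(r(x))=0$. Taking $u=0$ in the definition of $I$ gives $I(s,0)\ge\kappa$. This proves (i).

The definitions give $J(s)\le I(t\bar s)$ for all $s$ and $t$. For $s\in\Omega$, the inequality $I\le I_0$ and Proposition \ref{dual}(i) then give $J(s)=J^*(s)<\infty$.

Let $s\notin\Omega$, so that $K$ is nonnegative. By separation and (H2), there is $u$ with $\ip u{y-s}<0$ for $\mu_x$-almost every $y$. By monotone convergence, as $\tau\to\infty$,
\[
-\Psi\big(\tau u,\ v-\tau\ip us\big)\to\Pi(\R^{q+1})\ge\kappa\qquad\text{for every }v.
\]
With $v=0$, this gives $J(s)=\kappa=I(0,0)$. It also gives $I(t\bar s)\ge vt$ for all $v$, so $J^*(s)=\infty$. This proves (iii).

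If $K$ is signed, then $I\le I_0$ is finite everywhere, and so $\kappa<\infty$. To complete (ii), it remains to prove continuity. If $\Psi(u,\cdot)$ is finite at one point, it is finite on $\R$, because the last coordinate of $\xi$ is bounded and $\Pi$-integrable. Being convex, it is then continuous. So $J$ is a supremum of continuous functions, and it is lower semicontinuous.

Outside $\Omega$, $J$ takes its maximal value, so it is upper semicontinuous there. For $s\in\Omega$, Proposition \ref{dual}(i) shows that $J(s)$ is the infimum of $I(t\bar s)$ over the $t$ such that $t\bar s\in\mathcal O$; note that $\zeta_\varphi$ has a positive last coordinate when $K$ is nonnegative. The convex function $I$ is finite on $\mathcal O$, hence continuous there. The bound $J(s')\le I(ts',t)$ now gives upper semicontinuity at $s$.

For (iv), choose $v$ with $-\Psi(0,v)>\alpha$. By \eqref{fin}, $\Psi$ is finite near $(0,v)$, hence continuous there. Inequality \eqref{far}, which uses only the definition of $J$, gives $J(s)>\alpha$ for large $\|s\|$.\fin

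\begin{thebibliography}{99}
\bibitem{BGT} N.H. Bingham, C.M. Goldie and J.L. Teugels, \emph{Regular Variation}, Cambridge University Press, 1987.
\bibitem{Che} M. Cherfi, Large deviations theorems in nonparametric regression on functional data, \emph{C. R. Math.} 349 (2011), 583--585.
\bibitem{DM} P. Deheuvels and D.M. Mason, Functional laws of the iterated logarithm for the increments of empirical and quantile processes, \emph{Ann. Probab.} 20 (1992).
\bibitem{Din} I.H. Dinwoodie, A note on the upper bound for i.i.d. large deviations, \emph{Ann. Probab.} 19 (1991), 1732--1736.
\bibitem{Dud} R.M. Dudley, Metric entropy of some classes of sets with differentiable boundaries, \emph{J. Approx. Theory} 10 (1974), 227--236.
\bibitem{Jou} C. Joutard, Sharp large deviations in nonparametric estimation, \emph{J. Nonparametr. Stat.} 18 (2006).
\bibitem{Lou} D. Louani, Some large deviations limit theorems in conditional nonparametric statistics, \emph{Statistics} 33 (1999).
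\bibitem{LO} D. Louani and S.M. Ould Maouloud, Large deviation results for the nonparametric regression function estimator on functional data, arXiv:1111.5989.
\bibitem{MV} M. Maumy and D. Varron, Non standard functional limit laws for the increments of the compound empirical distribution function, \emph{Electron. J. Stat.} 4 (2010).
\bibitem{Mog} A.A. Mogul'ski\u{\i}, On the upper bound in the large deviation principle for sums of random vectors, \emph{Siberian Adv. Math.} 24 (2014), 140--152.
\bibitem{MPT} A. Mokkadem, M. Pelletier and B. Thiam, Large and moderate deviations principles for kernel estimators of the multivariate regression, arXiv:math/0703341.
\bibitem{Naj} J. Najim, A Cram\'er type theorem for weighted random variables, \emph{Electron. J. Probab.} 7 (2002), no. 4.
\bibitem{Roc} R.T. Rockafellar, \emph{Convex Analysis}, Princeton University Press, 1970.
\bibitem{Ros} H.P. Rosenthal, On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables, \emph{Israel J. Math.} 8 (1970), 273--303.
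\bibitem{Slb} M. Slaby, On the upper bound for large deviations of sums of i.i.d. random vectors, \emph{Ann. Probab.} 16 (1988), 978--990.
\bibitem{Sla} Y. Slaoui, Large and moderate deviation principles for averaged stochastic approximation method for the estimation of a regression function, arXiv:1304.7678.
\bibitem{Vys} V. Vysotsky, Contraction principle for trajectories of random walks and Cram\'er's theorem for kernel-weighted sums, arXiv:1909.00374.
\end{thebibliography}

\end{document}
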